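# Sharp Limits on Efficiency Gains in Semiparametric Regression for Misclassified Competing Risks Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When causes of failure are misclassified, a model for one cause-specific hazard carries information about the others. We determine exactly how much efficiency this can provide. Under boundedness conditions on the covariates and hazards, we compare two semiparametric variance bounds for the regression coefficients. One assumes proportional hazards only for the causes of interest, and the other assumes it for all causes. We find the supremum of their ratio for every known, constant, invertible classification matrix. If the probabilities are known and each cause is recorded correctly with probability at least $c>1/2$, the supremum is $1$, $1/c$, $1+c(1-c)/(2c-1)^2$ or infinity, according to which errors are possible. Under these conditions joint modeling can never double efficiency when the only error is death under-reporting, whereas with three causes an arbitrarily small error rate permits an unbounded gain. For a correctly specified and transportable parametric misclassification model estimated in an external study, we obtain the sharp limit under under-reporting and the sharp limit on the loss from plugging in the external estimate. The latter is a factor of $9/8$ for a fully validated external sample with the same size and distribution as the main study.

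**Keywords:** Cause-specific hazard; Competing risks; External validation; Misclassification; Semiparametric efficiency.

## 1 Introduction

With correctly recorded causes of failure, the competing risks likelihood has a separate factor for each cause [2]. An investigator interested in one cause therefore loses nothing by leaving the other hazards unspecified. Misclassification destroys this factorization. Models for the other causes can now reduce the variance, but the analysis then depends on those models being right. To decide whether this is worthwhile, one needs to know how large the reduction can be.

The question arises in HIV care programs in East Africa, where many deaths go unreported and are recorded as gaps in care [1, 3]. There the errors run in one direction, and their probabilities are estimated from an external study in which lost patients are traced. In cause-of-death registries, by contrast, a category may both lose cases to one cause and receive cases from another. We show that these two situations have very different limits.

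Van Rompaye et al. [4] and Ha and Tsodikov [5] studied proportional hazards regression with misclassified causes. Recently, Balanos et al. [1] proposed a sieve pseudo-likelihood that models all causes jointly and plugs in externally estimated probabilities. They proved consistency and reported simulated relative efficiencies of up to 1.637 over the weighted martingale method of [5]. We know of no result that limits the gain from joint modeling, or the further improvement available over the plug-in approach, in this problem. The mechanism behind the gain is that of Zellner's seemingly unrelated regressions [6]. The variance of plug-in likelihood estimators is due to Gong and Samaniego [7], and Hu et al. [8] give general information bounds with external summary statistics. These results describe efficiency at a given distribution and leave open its extremes in the misclassification model.

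In this work, we find those extremes. For known probabilities, we express the maximal gain from joint modeling in terms of the classification matrix (Theorem 1). We then classify all patterns of errors under the accuracy condition of [1] (Theorem 2). For estimated probabilities, we find the maximal gain when all errors go to one category (Theorem 3) and the maximal loss from plugging in (Theorem 4). The limits apply to all regular estimators, and we construct examples that approach each of them.

Section 2 gives the models, the information bounds and estimators that attain them. Sections 3 and 4 treat known and estimated probabilities. Section 5 evaluates the limits numerically, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

We follow $n$ independent subjects on $[0,\tau]$. Each has a failure time $T$, a censoring time $U$, covariates $Z\in\mathbb R^p$, a true cause $C$ and a recorded cause $C^*$, both in $\{1,\dots,k\}$. For subject $r$, let $Y_r(t)$ be the at-risk indicator and $N_r^*(t)$ the $k$-vector counting observed failures by recorded cause. Define the at-risk measure
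$$m(dt,dz)=P\{\min(T,U)\ge t\mid Z=z\}\,dt\,P_Z(dz).$$

Let $\lambda=(\lambda_1,\dots,\lambda_k)^T$ be the true cause-specific hazards, and let $A$ be a nonempty set of causes of interest. The model $\mathcal M_A$ assumes
$$\lambda_j(t,z)=\lambda_{0,j}(t)\exp(\beta_j^Tz),\qquad j\in A,$$
and leaves the other hazards unspecified. The joint model $\mathcal M$ of [1] assumes this form for all $j$. The target is $\psi=\sum_{j\in A}\ell_j^T\beta_j$, where the $\ell_j$ are not all zero. We put $\ell_j=0$ for $j\notin A$, and write $S_A$ for the diagonal matrix with entries $I(j\in A)$.

### 2.2 Misclassification probabilities

Let $\Pi(t,z;\gamma)$ have entries $\pi_{ih}=P(C^*=i\mid C=h,T=t,Z=z)$. The recorded causes have hazards $\lambda^*=\Pi\lambda$. As in the matrix method [9], define corrected counts by
$$d\tilde N_r(t;\gamma)=\Pi^{-1}(t,Z_r;\gamma)\,dN_r^*(t).$$
At the true value $\gamma_0$ they have intensity $Y_r\lambda$. Their martingales have covariance rate $Y_rV$, where
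$$V=V(\lambda)=\sum_{h=1}^k\lambda_hV_h,\qquad V_h=\Pi^{-1}\operatorname{diag}(\pi_{1h},\dots,\pi_{kh})\,\Pi^{-T}.$$
For $x\in\mathbb R^k$ and $y=\Pi^{-T}x$, we have $x_h=\sum_i\pi_{ih}y_i$ and
$$x^TV_hx=\sum_i\pi_{ih}y_i^2=x_h^2+\sum_i\pi_{ih}(y_i-x_h)^2. \tag{1}$$
Thus $V=D+W$, where $D=\operatorname{diag}(\lambda)$ and $W\succeq0$ is the noise added by misclassification.

Either $\gamma_0$ is known, or an independent external study supplies an efficient estimate with $\sqrt n(\hat\gamma-\gamma_0)\to N(0,\Omega)$. The misclassification model is assumed correct and transportable. With dots denoting derivatives in $\gamma$ and $0/0=0$, let
$$K=\int\sum_h\lambda_h\sum_i\frac{\dot\pi_{ih}\dot\pi_{ih}^T}{\pi_{ih}}\,dm,\qquad \nu=\text{the largest eigenvalue of }\Omega K .$$
Here $K$ is the information on $\gamma$ that one main-study subject would provide if validated. For a fully validated external sample of size $n'$ with the same distribution as the main study, $\nu=\lim n/n'$. For known $\gamma_0$ we set $\Omega=0$ and $\nu=0$.

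Throughout, we assume conditions C1–C4 of the Appendix. They require bounded, nondegenerate covariates, independent censoring, hazards bounded away from zero and infinity, a bounded $\Pi^{-1}$, and smoothness in $\gamma$. Their constants may vary from one distribution to another.

### 2.3 Estimation approach

Let $\mathcal F$ be the set of weight functions $f=(f_1,\dots,f_k)^T\in L_2(m)^k$ such that
$$\int f_j\lambda_j\{a(t)+b^Tz\}\,dm=\ell_j^Tb \tag{2}$$
for all $j$, all bounded $a$ and all $b\in\mathbb R^p$. Let $\mathcal F_A$ consist of those $f\in\mathcal F$ with $f_j=0$ for $j\notin A$. For a direction $g$ in the space of $\gamma$, let $\dot\Pi_g$ be the derivative of $\Pi$ along $g$, and define
$$B_g=\Pi^{-1}\dot\Pi_g\lambda,\qquad d(f)^Tg=\int f^TB_g\,dm .$$
Finally, put
$$Q_0(f)=\int f^TVf\,dm,\qquad Q(f)=Q_0(f)+d(f)^T\Omega\,d(f),$$
$$\sigma_A^2=\min_{f\in\mathcal F_A}Q(f),\qquad \sigma^2=\min_{f\in\mathcal F}Q(f).$$

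These minima are attained by Cox-type estimators. For a bounded function $w$, let
$$\Psi_j(w;\beta,\gamma)=\frac1n\sum_r\int_0^\tau\{w(t,Z_r)-\bar w(t;\beta)\}\,d\tilde N_{rj}(t;\gamma),$$
where $\bar w(t;\beta)$ is the average of $w(t,Z_r)$ with weights $Y_r(t)e^{\beta^TZ_r}$. Let $\tilde\beta_j$ maximize the Cox log partial likelihood computed from $\tilde N_{rj}(\cdot\,;\hat\gamma)$, and set
$$\hat\psi_f=\sum_{j\in A}\{\ell_j^T\tilde\beta_j+\Psi_j(f_j;\tilde\beta_j,\hat\gamma)\}.$$

**Proposition 1.** *Let the true distribution lie in $\mathcal M_A$.*

*(i) The minimum defining $\sigma_A^2$ is attained at a bounded $f$. It is a lower bound in $\mathcal M_A$ for the asymptotic variance of every regular estimator of $\psi$, and for the local asymptotic minimax mean squared error of every estimator.*

*(ii) For any bounded weights $f$, the estimator $\hat\psi_f$ is $\sqrt n$-consistent. If also $f\in\mathcal F_A$, it is regular at the true distribution and $\sqrt n(\hat\psi_f-\psi)\to N\{0,Q(f)\}$.*

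Taking all causes in place of $A$ gives the same statements for $\mathcal M$ and $\sigma^2$. For a distribution in $\mathcal M$, we call $\sigma_A^2/\sigma^2\ge1$ the *gain* from joint modeling.

## 3 Maximal gain with known probabilities

In this section $\gamma_0$ is known and $A$ is a proper subset of the causes. For an invertible classification matrix, define
$$G_A(\Pi)=\inf\{G\ge1:\ S_AV_hS_A\preceq G\,V_h\ \text{ for }h=1,\dots,k\},$$
with $\inf\emptyset=\infty$. This number does not involve the hazards, the covariates or the censoring.

**Theorem 1.**

*(i) At every distribution in $\mathcal M$, $\ \sigma_A^2/\sigma^2\le\sup_{t,z}G_A\{\Pi(t,z)\}$.*

*(ii) Let $\Pi$ be constant, fix any covariate and censoring distributions satisfying C1, and let $\beta_1=\dots=\beta_k=0$. The supremum of the gain over smooth positive baseline hazards and over targets $\psi$ equals $G_A(\Pi)$. If $A$ is a single cause, this holds for each fixed target.*

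*(iii) $G_A(\Pi)=G_{A^c}(\Pi)$. For a single cause, with $0/0=0$ and $0\cdot\infty=0$,*
$$G_{\{j\}}(\Pi)=\max_h\Big\{\sum_i(\Pi^{-1})_{ji}^2\,\pi_{ih}\Big\}\Big\{\sum_i\frac{\pi_{ij}^2}{\pi_{ih}}\Big\}.$$

By (iii), the most that a model for gaps in care can do for the analysis of deaths equals the most that a model for deaths can do for the analysis of gaps. This is an instance of the equality of the norms of complementary projections [10].

Balanos et al. [1] assume that $\pi_{hh}\ge c>1/2$ for every $h$. To see what this implies for the gain, describe the possible errors by a directed graph, with an arrow $h\to i$ if cause $h$ may be recorded as $i\ne h$. Say that an arrow *crosses* if exactly one of its ends lies in $A$.

**Theorem 2.** *Fix a graph and $c\in(1/2,1)$. Let $G^*$ be the supremum of the gain over all targets and all distributions in $\mathcal M$ whose known probabilities, which may depend on $(t,z)$, respect the graph and satisfy $\pi_{hh}\ge c$.*

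*(a) If there is a path $l\to h\to i$ through three distinct causes whose second arrow crosses, then $G^*=\infty$.*

*If there is no such path, then:*

*(b) $G^*=1+c(1-c)/(2c-1)^2$ if the graph contains a crossing arrow together with its reverse;*

*(c) $G^*=1/c$ if it contains a crossing arrow, but none together with its reverse;*

*(d) $G^*=1$ if it contains no crossing arrow.*

Death under-reporting is case (c). There, no regular estimator is twice as efficient as an optimally weighted equation for the cause of interest alone. In general, the gain for a single cause is unbounded exactly when that cause is the middle or the end of a path through three causes. The next example shows that this does not require time-varying hazards or null effects.

**Example 1.** Let the errors be $3\to1$ and $1\to2$, each with a fixed probability $\pi\in(0,1/2)$. Let $Z$ be uniform on $[0,1]$, let $\beta_1\ne\beta_2$, and take constant baseline hazards $(\epsilon,\epsilon,1)$. For $\psi=\beta_1$ and $A=\{1\}$, the gain is at least a positive constant times $1/\epsilon$ as $\epsilon\to0$.

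Here cause 1 is swamped in its own category by errors from the common cause 3. Its cases recorded as cause 2 are much easier to see, but only a model for cause 2 can separate them out.

With two causes, the limit can be refined according to how much the two hazards differ in shape.

**Proposition 2.** *Let $k=2$ and let $\Pi$ be known and constant. For either cause,*
$$G:=G_A(\Pi)=1+\frac{\max(\pi_{11}\pi_{21},\ \pi_{12}\pi_{22})}{(\pi_{11}+\pi_{22}-1)^2}.$$
*Over distributions in $\mathcal M$ with $\sup_{t,z}(\lambda_1/\lambda_2)\le L\inf_{t,z}(\lambda_1/\lambda_2)$, the supremum of the gain is*
$$1+(G-1)\Big(\frac{L-1}{L+1}\Big)^2 .$$

The case $L=1$ corresponds to Zellner's observation that identical regressors give no gain [6].

These limits concern the best equation for the cause of interest. A poorly weighted one can lose much more. Consider the *binary design*, in which $k=2$, $Z=\pm1$ with equal probabilities, $\beta_1=\beta_2=0$ and $U=\tau$. Let the only error be $2\to1$, with constant probability $\pi$, so that $V_{11}=\lambda_1+\lambda_2\pi/(1-\pi)$. For $\beta_1$, the unweighted choice $f_1\propto z$ and the optimal choice $f_1\propto z\lambda_1/V_{11}$ have variances
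$$\frac{\int V_{11}\,dm}{(\int\lambda_1\,dm)^2}\qquad\text{and}\qquad\Big(\int\frac{\lambda_1^2}{V_{11}}\,dm\Big)^{-1}.$$
Take $\lambda_1=\epsilon$, and let $\lambda_2$ drop from $1$ to $\epsilon$ at $\tau/2$. The two variances then have orders $\epsilon^{-2}$ and $\epsilon^{-1}$.

## 4 Externally estimated probabilities

We show in the Appendix that, for every $f$,
$$d(f)^T\Omega\,d(f)\le\nu\int f^TWf\,dm,\qquad\text{and hence}\qquad Q_0\le Q\le(1+\nu)Q_0 . \tag{3}$$
Estimating $\gamma$ therefore changes the gain by at most a factor $1+\nu$ in either direction. For under-reporting we can give the exact limit.

The extremal examples of this section lie in the model used for the analysis of the simulations in [1]. It has two causes, with
$$\pi_{21}=0,\qquad \operatorname{logit}\pi_{12}(t,z;\gamma)=\gamma^T(1,t,z)^T. \tag{4}$$
In these examples the external sample is fully validated and has the same distribution as the main study, with $n/n'\to\nu$.

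**Theorem 3.** *Let $k\ge2$. Suppose that every misclassified failure is recorded as cause 1, and that $\pi_{hh}(t,z;\gamma_0)\ge c$ for all $h$, where $0<c<1$. Then, for every $A$ and every distribution in $\mathcal M$,*
$$\frac{\sigma_A^2}{\sigma^2}\le1+(1+\nu)\frac{1-c}{c}.$$
*For each $c$ and each $\nu>0$, the bound is approached in model (4) with $A=\{2\}$.*

We next ask how far the plug-in approach itself can be improved. Let $f^0$ minimize $Q_0$ over $\mathcal F$, and put
$$\sigma_0^2=Q_0(f^0),\qquad \sigma_{PL}^2=Q(f^0),\qquad \iota=\sigma_{PL}^2/\sigma_0^2-1 .$$
The weights $f^0$ are efficient when $\gamma_0$ is known. Thus $\sigma_{PL}^2$ is the Gong–Samaniego variance [7], which a pseudo-likelihood estimator has when its usual first-order expansion holds. We do not verify that expansion for the spline estimator of [1], but Proposition 1 supplies an estimator with exactly this variance. The number $\iota$ is the relative variance inflation from estimating $\gamma$, which the bootstrap of [1] is designed to capture.

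**Theorem 4.** *For any number of causes, any pattern of errors and every distribution in $\mathcal M$, we have $0\le\iota\le\nu$ and*
$$1\le\frac{\sigma_{PL}^2}{\sigma^2}\le1+\frac{\iota(\nu-\iota)}{1+\nu}\le1+\frac{\nu^2}{4(1+\nu)} .$$
*For each $\nu>0$ and each constant true under-reporting probability $\pi\in(0,1)$, the last bound is approached in model (4) with $\psi=\beta_1$.*

Given (3), the upper bound follows from the Kantorovich argument used to bound the inefficiency of least squares [11]. The example shows that misclassified competing risks realize its worst case, however small $\pi$ is.

## 5 Numerical illustration

Table 1 evaluates the limits at the three average error rates in the simulations of [1], treating each as a constant $\pi$.

| $\pi$ | One-way, known, $L=10$ | One-way, known | One-way, $\nu=1$ | Two-way, known | Three-cause path, known |
|---|---|---|---|---|---|
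| 0.191 | 1.158 | 1.236 | 1.472 | 1.405 | $\infty$ |
| 0.246 | 1.218 | 1.326 | 1.653 | 1.719 | $\infty$ |
| 0.284 | 1.266 | 1.397 | 1.793 | 2.090 | $\infty$ |

**Table 1.** Supremum of the gain from joint modeling, from Proposition 2 and Theorems 2 and 3.

These entries do not bound the relative efficiencies reported in [1]. Those are finite-sample comparisons with one particular estimating equation, under probabilities that vary with an unbounded covariate.

By Theorem 4, the plug-in variance exceeds the information bound by at most 0.23% when $\nu=0.1$ and by at most 12.5% when $\nu=1$. When $\nu=10$, it can be more than three times the bound.

Theorems 3 and 4 do not require accuracy above one half. This matters for the HIV application, because the misclassification model fitted in [1] gives under-reporting probabilities above one half for some patients.

## 6 Discussion

In this paper, we separated three sources of efficiency in regression with misclassified causes. With under-reporting, the choice of weights for a single cause can matter without limit. Modeling the other causes adds less than a factor of two when the probabilities are known and accuracy exceeds one half. Replacing the plug-in step by a fully efficient procedure adds at most $9/8$ when $\nu\le1$. The second conclusion fails once errors can pass along a path through three causes.

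Any gain from joint modeling depends on the models for the other causes, which the estimator for $\mathcal M_A$ does not need. Lumley [12] discusses a similar trade-off in two-phase studies. Our limits let an investigator bound the benefit before fitting the additional models.

The results are asymptotic and assume a correct, transportable misclassification model. The attaining weights depend on the true distribution, and we have not studied their estimation. With estimated probabilities and errors other than those of Theorem 3, we control the gain only up to the factor $1+\nu$ in (3). The exact constant in that case remains open.

## Appendix

We use the following conditions.

- **C1.** $Z$ is bounded and has a nonsingular covariance matrix. Given $Z$, censoring is noninformative and independent of $(T,C,C^*)$, and $P(U\ge\tau\mid Z)$ is bounded away from zero.
- **C2.** The hazards $\lambda_h(t,z)$ are bounded and bounded away from zero. Each modeled $\beta_j$ is interior to a known compact set, over which $\tilde\beta_j$ is computed.
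- **C3.** $\Pi^{-1}$ is uniformly bounded. If $\gamma$ is estimated, this holds on a neighborhood of $\gamma_0$, on which $\Pi$ has two uniformly bounded derivatives in $\gamma$, and $K$ is finite.
- **C4.** If $\gamma$ is estimated, the external study is independent of the main study, and the models for the two share only $\gamma$. The estimator is regular, with $\zeta_n=\sqrt n(\hat\gamma-\gamma_0)\to N(0,\Omega)$ and $\Omega$ nonsingular. It is also efficient: along a least favorable submodel, the external log-likelihood ratio of $\gamma_0+g/\sqrt n$ to $\gamma_0$ is $g^T\Omega^{-1}\zeta_n-\frac12g^T\Omega^{-1}g+o_p(1)$.

These conditions imply that the entries of $\lambda^*$, the eigenvalues of $V$, and the density of $m$ with respect to $dt\,dP_Z$ are bounded away from zero and infinity. We write $E_t$ for the average over $z$ at time $t$ under $m$. When $\gamma_0$ is known, take $g=0$ below and omit the terms involving $\Omega$.

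### Proof of Proposition 1

*Part (i).* Call $(u,g)$ a *direction* if $u(t,z)\in\mathbb R^k$ is bounded and $u_j=\lambda_j\{a_j(t)+b_j^Tz\}$ for $j\in A$. The hazards $\lambda_j\exp(su_j/\lambda_j)$ and the parameter $\gamma_0+sg$ form a submodel of $\mathcal M_A$. Along it, $\psi$ has derivative $\dot\psi=\sum_j\ell_j^Tb_j$ and $\lambda^*$ has derivative $\Pi(u+B_g)$.

The log-likelihood of one subject has two bounded derivatives in $s$. Together with C4, this makes the submodel locally asymptotically normal, with information
$$\mathcal I(u,g)=\int(u+B_g)^TV^{-1}(u+B_g)\,dm+g^T\Omega^{-1}g .$$
In such a family, every regular estimator has a limit law that is $N(0,\dot\psi^2/\mathcal I)$ convolved with another law. Also, every estimator has local asymptotic minimax mean squared error at least $\dot\psi^2/\mathcal I$ [13, Section 3.11]. It therefore suffices to prove
$$\sigma_A^2=\max_{(u,g)}\ \dot\psi^2/\mathcal I(u,g). \tag{5}$$

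For $f\in\mathcal F_A$, equation (2) and the Cauchy–Schwarz inequality give
$$\dot\psi^2=\Big\{\int f^T(u+B_g)\,dm-d(f)^Tg\Big\}^2\le Q(f)\,\mathcal I(u,g).$$
The set $\mathcal F_A$ is closed and affine. It is nonempty, because by C1 a suitable linear function of $z-E_t(\lambda_jz)/E_t\lambda_j$ satisfies (2). Since $Q^{1/2}$ is a Hilbert norm equivalent to that of $L_2(m)^k$, a minimizer $f$ exists.

Put $g=-\Omega d(f)$ and $u=Vf-B_g$. The first-order condition says that $\int(f'-f)^Tu\,dm=0$ for all $f'\in\mathcal F_A$. Hence, for $j\in A$, $u_j$ lies in the closed subspace $\{\lambda_j(a_j+b_j^Tz):a_j\in L_2[0,\tau],\ b_j\in\mathbb R^p\}$.

Using the subscript $A$ for subvectors and submatrices, $f_A$ therefore equals $V_{AA}^{-1}D_Aa(t)$ plus a bounded function. By (2), $E_t(D_Af_A)=0$ for almost every $t$. The matrix $E_t(D_AV_{AA}^{-1}D_A)$ has eigenvalues bounded away from zero, so $a$, $f$ and $u$ are bounded. Thus $(u,g)$ is a direction. It satisfies $\dot\psi=\mathcal I(u,g)=Q(f)$, which proves (5).

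*Part (ii).* Let $\tilde M_r=\tilde N_r(\cdot\,;\gamma_0)-\int Y_r\lambda\,dt$. At the true parameters, the compensator cancels exactly in $\Psi_j$ for $j\in A$. Hence
$$\Psi_j(w;\beta_j,\gamma_0)=\frac1n\sum_r\int(w-\bar w)\,d\tilde M_{rj}=O_p(n^{-1/2}).$$
The first two derivatives of $\Psi_j$ in $(\beta,\gamma)$ are bounded near the true values.

The corrected counts have bounded jumps and intensity $Y_r\lambda_j$. So the normalized criterion defining $\tilde\beta_j$ converges uniformly to the same strictly concave limit as the ordinary Cox criterion [14], and $\tilde\beta_j$ is consistent. Taylor expansion of its score $\Psi_j(z;\beta,\hat\gamma)$ shows that it is $\sqrt n$-consistent. The same then holds for $\hat\psi_f$.

Now let $f\in\mathcal F_A$. By (2) and the law of large numbers, $\bar f_j(t;\beta_j)\to0$ boundedly for almost every $t$. Dominated convergence and the martingale isometry show that $\bar f_j$ can be dropped from the last display. They also give
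$$\partial_\beta\Psi_j\to-\int f_j\lambda_jz\,dm=-\ell_j,\qquad \sum_{j\in A}\partial_\gamma\Psi_j\to-d(f)$$
in probability. A Taylor expansion now yields
$$\sqrt n(\hat\psi_f-\psi)=n^{-1/2}\sum_r\int f^Td\tilde M_r-d(f)^T\zeta_n+o_p(1),$$
which has limit $N\{0,Q(f)\}$.

Its limiting covariance with the score of a direction $(u,g)$ is $\int f^T(u+B_g)\,dm-d(f)^Tg=\dot\psi$. It is uncorrelated with the scores for the covariate and censoring distributions. Le Cam's third lemma gives regularity. ∎

### Proof of Theorem 1

*Part (i).* Let $G$ be the supremum in the statement. Since $V=\sum_h\lambda_hV_h$, we have $S_AVS_A\preceq GV$ at every $(t,z)$. If $f\in\mathcal F$, then $S_Af\in\mathcal F_A$ and $Q_0(S_Af)\le GQ_0(f)$.

*Part (ii).* There is nothing to prove if $G_A(\Pi)=1$, so let $1\le\rho<G_A(\Pi)$. There are $h$ and $x$ with $x^TS_AV_hS_Ax>\rho\,x^TV_hx$. By continuity, a vector $\alpha\in(0,\infty)^k$ close to the $h$th unit vector satisfies
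$$\kappa_A:=x^TS_AV(\alpha)S_Ax>\rho\kappa,\qquad \kappa:=x^TV(\alpha)x>0 .$$

For small $\delta$, let $\lambda=\alpha$ on the early period $[0,\delta]$. On the late period $[\delta+\delta^2,\tau]$, let $\lambda_j=\delta^2$ for $j\in A$ and $\lambda_j=1$ for $j\notin A$. Interpolate smoothly and monotonically in between. Thus the causes of interest occur almost only early, while the late period determines the other coefficients.

Put $\tilde z=z-E_tz$, and let $H$ and $H'$ be the integrals of $\tilde z\tilde z^T\,dm$ over the early and late periods. The hazards are bounded above uniformly in $\delta$. So the eigenvalues of $H$ have exact order $\delta$, and those of $H'$ have exact order one. Fix any $v\ne0$ in $\mathbb R^p$, and set
$$\ell_j=\alpha_jx_jv\quad(j\in A),\qquad s=v^TH^{-1}v .$$
Then $s\to\infty$ as $\delta\to0$.

For the joint model, take $f=x\,v^TH^{-1}\tilde z$ on the early period. On the late period take $f_j=-\alpha_jx_j\,v^TH'^{-1}\tilde z$ for $j\notin A$. Set all remaining values to zero. Then (2) holds for every cause, so
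$$\sigma^2\le Q_0(f)=s\kappa+O(1).$$

For $\mathcal M_A$, let $q=S_AV(\alpha)S_Ax$ and $u_j=\lambda_j(q_j/\alpha_j)\,v^TH^{-1}\tilde z$ for $j\in A$. By (2), every $f\in\mathcal F_A$ satisfies $\int f_A^Tu_A\,dm=s\kappa_A$.

The early period contributes exactly $s\kappa_A$ to $\int u_A^TV_{AA}^{-1}u_A\,dm$. Elsewhere we use $V_{AA}^{-1}\preceq D_A^{-1}$. The integrand is then $O(1)$ on the late period, and $O(\delta^{-2})$ on the transition interval of length $\delta^2$. The Cauchy–Schwarz inequality gives
$$\sigma_A^2\ge\frac{(s\kappa_A)^2}{s\kappa_A+O(1)} .$$
Hence $\liminf_{\delta\to0}\sigma_A^2/\sigma^2\ge\kappa_A/\kappa>\rho$. If $A=\{j\}$, then $\ell_j$ is a nonzero multiple of the arbitrary vector $v$, and rescaling the target does not change the gain.

*Part (iii).* Let $x$ be supported on $A$ and $x'$ on $A^c$. The inequality $S_AV_hS_A\preceq GV_h$ says that $G(x+sx')^TV_h(x+sx')-x^TV_hx\ge0$ for all such $x,x'$ and all real $s$. By the discriminant, this is equivalent to
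$$(x^TV_hx')^2\le(1-1/G)\,(x^TV_hx)(x'^TV_hx'), \tag{6}$$
which is symmetric in $A$ and $A^c$.

For $A=\{j\}$, (1) turns the inequality into
$$(V_h)_{jj}\Big(\sum_i\pi_{ij}y_i\Big)^2\le G\sum_i\pi_{ih}y_i^2\quad\text{for all }y.$$
By the Cauchy–Schwarz inequality, the best constant is $(V_h)_{jj}\sum_i\pi_{ij}^2/\pi_{ih}$. For $h=j$ it is at least one, by (1). ∎

### Proof of Theorem 2

The accuracy condition makes $\Pi$ diagonally dominant by columns, with $\|\Pi^{-1}\|_1\le1/(2c-1)$. By Theorem 1, $G^*$ is the supremum of $G_A(\Pi)$ over the admissible constant matrices.

For $y\in\mathbb R^k$, let $w=\Pi^{-T}S_A\Pi^Ty$. By (1), we need, for each $h$, the least $G\ge1$ such that
$$\sum_i\pi_{ih}w_i^2\le G\sum_i\pi_{ih}y_i^2\quad\text{for all }y. \tag{7}$$
By (6), we may interchange $A$ and $A^c$ separately for each $h$.

*Case (a).* Assume $h\in A$ and $i\notin A$. Give the two arrows of the path probability $1-c$, and all other arrows probability zero. Let $y$ be the $i$th unit vector. Coordinates $i$ and $h$ of $\Pi^Tw=S_A\Pi^Ty$ give $w_i=0$ and $w_h=(1-c)/c$. For column $l$, the left side of (7) is positive and the sum on the right is zero. Hence $G_A(\Pi)=\infty$.

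*Upper bounds in cases (b)–(d).* Let $\mathcal H$ be the set of tails of crossing arrows. If $h\to i$ crosses, the only arrow that can enter $h$ is $i\to h$. If that arrow is present, it also crosses, and no other crossing arrow leaves $h$ or $i$. Therefore $\mathcal H$ splits into singletons and such pairs, and no arrow enters any of these blocks from outside the block.

It follows that the vectors supported on $\mathcal H$ form an invariant subspace of $\Pi^T$, and hence of its inverse. Moreover,
$$\{\Pi^T(w-S_Ay)\}_h=\sum_i\pi_{ih}\{I(h\in A)-I(i\in A)\}\,y_i \tag{8}$$
vanishes for $h\notin\mathcal H$. Consequently
$$w_i=I(i\in A)\,y_i\qquad\text{for all }i\notin\mathcal H .$$
We check (7) for the three kinds of column.

If $h\notin\mathcal H$, column $h$ puts no mass on $\mathcal H$, so $G=1$ suffices.

If $h$ is a singleton block, assume $h\in A$. Column $h$ meets $\mathcal H$ only at $h$, so (8) gives $\pi_{hh}w_h=\pi_{hh}y_h+\sum_{i\notin A}\pi_{ih}y_i$. By the Cauchy–Schwarz inequality,
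$$\pi_{hh}w_h^2\le\frac1{\pi_{hh}}\Big(\pi_{hh}y_h^2+\sum_{i\notin A}\pi_{ih}y_i^2\Big).$$
Adding the terms with $i\in A\setminus\{h\}$ proves (7) with $G=1/c$.

If $h$ belongs to a pair $\{h,i\}$, assume $h\in A$ and $i\notin A$. Put $a=\pi_{ih}/\pi_{hh}$ and $b=\pi_{hi}/\pi_{ii}$. Both are at most $(1-c)/c<1$. Equation (8) gives $w_h+aw_i=y_h+ay_i$ and $w_i=-bw_h$. Therefore
$$w_h^2+aw_i^2=\frac{1+ab^2}{(1-ab)^2}(y_h+ay_i)^2\le\frac{(1+ab^2)(1+a)}{(1-ab)^2}\,(y_h^2+ay_i^2).$$
The last factor increases in $a$ and $b$. At $a=b=(1-c)/c$ it equals $1+c(1-c)/(2c-1)^2$, which exceeds $1/c$. The remaining mass of column $h$ lies outside $\mathcal H$, so (7) holds with this constant.

*Sharpness in cases (b) and (c).* Give probability $1-c$ to one crossing pair of arrows in (b), or to one crossing arrow in (c), and zero to all others. The corresponding inequality above is an equality for $y=(1,\dots,1)^T$. ∎

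### Proof for Example 1

We have $V_{11}\ge(\Pi^{-1})_{11}^2\lambda_1^*\ge\pi\lambda_3$, and (2) requires $\int f_1\lambda_1z\,dm=1$. By the Cauchy–Schwarz inequality, $\sigma_A^2$ is at least a constant times $\epsilon^{-2}$.

The functions $e^{\beta_1z}$, $e^{\beta_2z}$, $ze^{\beta_2z}$ and $ze^{\beta_1z}$ are linearly independent on $[0,1]$. Choose a bounded $\phi$ that is orthogonal to the first three and has inner product one with the fourth. Put
$$w(t,z)=\frac{\phi(z)}{\pi\epsilon\tau\,P\{\min(T,U)\ge t\mid Z=z\}},\qquad f=w\,(\pi,1,0)^T .$$
Then $f\in\mathcal F$ and $\Pi^{-T}f=(0,w,0)^T$. Since $\lambda_2^*=O(\epsilon)$, we obtain $\sigma^2\le\int w^2\lambda_2^*\,dm=O(\epsilon^{-1})$. ∎

### Proof of Proposition 2

Take $A=\{1\}$. By (1),
$$x^TV_hx=x_h^2+\omega_h(x_1-x_2)^2,\qquad \omega_h=\pi_{1h}\pi_{2h}/(\det\Pi)^2 .$$
Inequality (6) then gives $G=1+\max_h\omega_h$. If $G=1$, Theorem 1 applies, so assume $G>1$.

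By the proof of Proposition 1, there is $\phi=a(t)+b^Tz$ with $\sigma_A^2=\ell_1^Tb=\int\lambda_1^2\phi^2/V_{11}\,dm$. For a constant $\kappa$, the joint-model direction $u=\phi\,(\lambda_1,-\kappa\lambda_2)^T$ has $\dot\psi=\sigma_A^2$. With $\theta=\lambda_1/\lambda_2$, direct calculation gives
$$u^TV^{-1}u=\frac{\lambda_1^2\phi^2}{V_{11}}\Big\{1+\frac{V_{12}^2}{\det V}(1-\kappa\chi)^2\Big\},\qquad \chi=\frac1\theta+\frac1{\omega_1\theta+\omega_2}.$$
Here $V_{12}^2/\det V\le G-1$, because $S_AVS_A\preceq GV$.

As functions of $\theta$, $\chi$ decreases and $\theta\chi$ does not decrease, so $\sup\chi\le L\inf\chi$. The choice $\kappa=2/(\sup\chi+\inf\chi)$ gives $|1-\kappa\chi|\le(L-1)/(L+1)$. The upper bound follows from (5).

For sharpness, use the binary design, and let $\mu$ be the time marginal of $m$. The even and odd parts of a direction, as functions of $z$, are orthogonal in $\mathcal I$. Only the odd part affects $\dot\psi$. By (5), the joint information matrix for $(\beta_1,\beta_2)$ is $\int DV^{-1}D\,d\mu$, while $\sigma_A^{-2}=\int\lambda_1^2/V_{11}\,d\mu$.

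Let $h$ maximize $\omega_h$. Take $\lambda_h=1$, and let the other hazard be $\epsilon\vartheta(t)$. As $\epsilon\to0$, $V$ tends uniformly to the nonsingular matrix $V_h$, and $\mu(dt)$ tends to $\mu_0(dt)=e^{-t}dt$. The gain tends to
$$G-(G-1)\frac{(\int\vartheta\,d\mu_0)^2}{\int d\mu_0\int\vartheta^2\,d\mu_0}.$$
Let $\vartheta=L$ on an interval carrying a fraction $1/(L+1)$ of $\mu_0$, and $\vartheta=1$ elsewhere. The last quotient is then $4L/(L+1)^2$, as required. ∎

### Proof of (3)

Let $y=\Pi^{-T}f$. Since $\sum_i\dot\pi_{ih}=0$,
$$d(f)^Tg=\int\sum_h\lambda_h\sum_i(y_i-f_h)\,\dot\pi_{ih}^Tg\,dm .$$
Also $\dot\pi_{ih}=0$ wherever $\pi_{ih}=0$. By (1) and the Cauchy–Schwarz inequality,
$$\{d(f)^Tg\}^2\le g^TKg\int f^TWf\,dm\le\nu\,g^T\Omega^{-1}g\int f^TWf\,dm .$$
Take $g=\Omega d(f)$, and use $W\preceq V$. ∎

### Proof of Theorem 3

Write $Q(f)=\|f\|^2+R(f)^2$, where
$$\|f\|^2=\int f^TDf\,dm,\qquad R(f)^2=\int f^TWf\,dm+d(f)^T\Omega d(f).$$
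The function $R$ is a seminorm. For this pattern of errors, (1) gives
$$x^TWx=\sum_{h\ge2}\lambda_h\frac{\pi_{1h}}{\pi_{hh}}(x_h-x_1)^2 .$$
Put $s=(1+\nu)(1-c)/c$. By (3), $R(f)^2\le s\|f\|^2$ whenever $f_1=0$.

If $1\notin A$, then $Q(S_Af)\le(1+s)\|S_Af\|^2\le(1+s)Q(f)$. If $1\in A$, then
$$R(S_Af)^2\le\{R(f)+\sqrt s\,\|S_{A^c}f\|\}^2\le(1+s)\{R(f)^2+\|S_{A^c}f\|^2\}.$$
Adding $\|S_Af\|^2$ again gives $Q(S_Af)\le(1+s)Q(f)$. This proves the bound.

For sharpness, use the binary design and model (4), with true probability $\pi=1-c$ constant and $\lambda_2=1$. Put $\omega=\pi/(1-\pi)$. The matrix $\Omega^{-1}=K/\nu$ has no cross terms between $(1,t)$ and $z$, so again only odd directions matter in (5).

These directions have $u_j=\lambda_jb_jz$ and $B_g=\xi z\,(1,-1)^T$, where $\xi$ is $\pi$ times the $z$-component of $g$. Their information is
$$\mathcal I=\int\Big[\frac{\{\lambda_1b_1+\pi b_2+(1-\pi)\xi\}^2}{\lambda_1+\pi}+(1-\pi)(b_2-\xi)^2+\frac{\xi^2}{\omega\nu}\Big]d\mu .$$
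We normalize $\mu$ to have mass one, which does not affect variance ratios.

In $\mathcal M_{\{2\}}$, $b_1$ is an arbitrary bounded function of $t$, so the first term can be made zero. Minimizing over $\xi$ gives $\sigma_A^2=1+(1+\nu)\omega$ for $\psi=\beta_2$.

In $\mathcal M$, $b_1$ is constant. Fix $q\in(0,1)$. Let $\lambda_1=\epsilon$ on an initial interval carrying a fraction $q$ of the measure $e^{-t}dt$ on $[0,\tau]$, and let $\lambda_1=\epsilon^2$ afterwards. Replace $b_1$ by $b_1/\epsilon$. As $\epsilon\to0$, $\mathcal I$ converges to the positive definite form
$$\mathcal I_0=q(b_1+b_2)^2+(1-q)b_2^2+\frac{q(b_1+\xi)^2+(1-q)\xi^2+\xi^2/\nu}{\omega}. \tag{9}$$
Since $\mathcal I_0\ge(1-q)b_2^2$, the limit of $\sigma^2$ is at most $1/(1-q)$. Letting $q\to0$ completes the proof. ∎

### Proof of Theorem 4

Let $\langle\cdot,\cdot\rangle$ be the inner product associated with $Q_0$. By (3), $Q(f)=\langle f,\Xi f\rangle$ for a self-adjoint operator $\Xi$ with spectrum in $[1,1+\nu]$. In particular, $0\le\iota\le\nu$.

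On this interval, $1/x\le(2+\nu-x)/(1+\nu)$. Every $f\in\mathcal F$ satisfies $\langle f,f^0\rangle=\sigma_0^2$, because $f^0$ has minimal norm in $\mathcal F$. Hence
$$\sigma_0^4\le Q(f)\,\langle f^0,\Xi^{-1}f^0\rangle\le Q(f)\,\sigma_0^2\,\frac{1+\nu-\iota}{1+\nu}.$$
Minimizing over $f$ gives
$$\frac{\sigma_{PL}^2}{\sigma^2}\le\frac{(1+\iota)(1+\nu-\iota)}{1+\nu}=1+\frac{\iota(\nu-\iota)}{1+\nu},$$
and $\iota(\nu-\iota)\le\nu^2/4$.

For sharpness, use the family leading to (9), with $\psi=\beta_1$. Let $\mathcal I_{bb}$ and $\mathcal I_{b\xi}$ be the blocks of the matrix of $\mathcal I$. The known-$\gamma$ minimizer is $f^0=V^{-1}u$, where $u$ is the odd direction with $b=\mathcal I_{bb}^{-1}\ell$. The external estimate of $\xi$ has asymptotic variance $\omega\nu$. Therefore
$$\sigma_{PL}^2=\ell^T\mathcal I_{bb}^{-1}\ell+\omega\nu\,(\ell^T\mathcal I_{bb}^{-1}\mathcal I_{b\xi})^2 .$$
The ratio $\sigma_{PL}^2/\sigma^2$ is thus continuous in the matrix of $\mathcal I$ and unchanged by rescaling $b_1$. Its limit can be computed from (9).

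Choose $q=1/(2-\pi)$ and write $\xi=q\xi'$. Minimizing (9) over $b_2$ leaves
$$\frac{q^2}{\omega}\Big\{b_1^2+(b_1+\xi')^2+\frac{\xi'^2}{\nu}\Big\}.$$
In units of $\omega/q^2$, this gives $\sigma^2=(1+\nu)/(2+\nu)$ and $\sigma_{PL}^2=1/2+\nu/4$. Their ratio is $1+\nu^2/\{4(1+\nu)\}$. ∎

## References

1. Balanos T, Yiannoutsos CT, Pabon-Rodriguez FM, Nan H, Bakoyannis G. Semiparametric regression for misclassified competing risks data. arXiv:2605.16652, 2026.
2. Prentice RL, Kalbfleisch JD, Peterson AV, Flournoy N, Farewell VT, Breslow NE. The analysis of failure times in the presence of competing risks. *Biometrics* 1978;34:541–554.
3. Mpofu PB, Bakoyannis G, Yiannoutsos CT, Mwangi AW, Mburu M. A pseudo-likelihood method for estimating misclassification probabilities in competing-risks settings when true-event data are partially observed. *Biometrical Journal* 2020;62:1747–1768.
4. Van Rompaye B, Jaffar S, Goetghebeur E. Estimation with Cox models: cause-specific survival analysis with misclassified cause of failure. *Epidemiology* 2012;23:194–202.
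5. Ha J, Tsodikov A. Semiparametric estimation in the proportional hazard model accounting for a misclassified cause of failure. *Biometrics* 2015;71:941–949.
6. Zellner A. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* 1962;57:348–368.
7. Gong G, Samaniego FJ. Pseudo maximum likelihood estimation: theory and applications. *Annals of Statistics* 1981;9:861–869.
8. Hu W, Wang R, Li W, Miao W. Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
9. Barron BA. The effects of misclassification on the estimation of relative risk. *Biometrics* 1977;33:414–418.
10. Szyld DB. The many proofs of an identity on the norm of oblique projections. *Numerical Algorithms* 2006;42:309–323.
11. Bloomfield P, Watson GS. The inefficiency of least squares. *Biometrika* 1975;62:121–128.
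12. Lumley T. Robustness of semiparametric efficiency in nearly-true models for two-phase samples. arXiv:1707.05924.
13. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* New York: Springer; 1996.
14. Andersen PK, Gill RD. Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 1982;10:1100–1120.
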